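# Prescribed joint inclusion probabilities for two-stage sampling in spatial surveys

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-stage survey, the first-stage design affects the variance of the Horvitz–Thompson estimator only through its inclusion probabilities of orders one and two. We ask whether these can be chosen first, and the design afterwards. Let $d=\sum_i\pi_i(1-\pi_i)$. We prove that a covariance matrix is realized exactly by a fixed-size design when its design effects are bounded away from zero and infinity, and its off-diagonal entries are at most a small multiple of $\sqrt d$ times those of rejective sampling. No condition is placed on the population size or on the first-order probabilities, and the order $\sqrt d$ cannot be improved. Refining the partition of the territory gives designs with prescribed second-order inclusion densities. Below the critical order, the design can be chosen so that the two-stage estimator is asymptotically normal and its usual variance estimators are consistent.

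## 1 Introduction

Consider a territory divided into $N$ primary sampling units (PSUs), of which $n$ are selected before points are drawn inside them. Let $\Delta$ be the covariance matrix of the PSU membership indicators. Extending Chauvet and Vallée (2020), Chauvet, Bouriaud and Duong (2026), hereafter CBD, give an asymptotic theory for such surveys at two levels. At the first, variance estimators are consistent under bounds on the inclusion moments, among them $|\Delta_{ij}|=O(n/N^2)$. At the second, the Horvitz–Thompson (HT) estimator is asymptotically normal if the design is close to rejective sampling, in which case its variance is asymptotically that of Hájek (1964).

The first level does not say which matrices occur, and the second leaves no choice of matrix. A survey designer, however, would like to lower the variance of spatially smooth variables while keeping known joint inclusion probabilities and valid intervals. Can the designer simply write down $\Delta$ and be sure that such a design exists? If so, how far beyond $n/N^2$ may the entries go?

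Designs with preassigned joint probabilities were studied by Sinha (1973), Herzel (1986), Gabler and Schweigkoffer (1990) and Bondesson (2012). Positive semidefiniteness of $\Delta$ is necessary but not sufficient, and the general existence problem for binary vectors is NP-complete (Pitowsky, 1991). Determinantal designs have explicit joint probabilities, but only of the form $\Delta_{ij}=-|K_{ij}|^2$ (Loonis and Mary, 2019).

The closest general existence theorem that we know is that of Kuna, Lebowitz and Speer (2007, Theorem 3.4), which extends Ambartzumian and Sukiasian (1991). For a point process with intensity $\pi(x)$ and pair correlation $1+h$, it requires a stability condition and $\sup_x\int|h(x,x')|\pi(x')\,dx'\le1/e$. This integral is at least one for every fixed-size design. As for inference, Chen (2026) constructs designs that have the joint probabilities of simple random sampling and a non-normal limit. Normality therefore depends on which design realizes $\Delta$.

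This paper answers both questions. First, we prove exact existence under a spectral condition and a bound on sums of squared covariances. The result allows $|\Delta_{ij}|$ to reach a small multiple of $n^{3/2}/N^2$, and we show that it fails at a large multiple. Secondly, we pass to the continuous territory, where a bound on $\int h^2\pi$ takes the place of the bound on $\int|h|\pi$. Finally, for entries of order $o(n^{3/2}/N^2)$, we prove that the design can be chosen to give valid normal intervals for totals and smooth functions of totals.

The construction decides most PSUs by Poisson sampling, and then adjusts the probabilities of the others according to the outcome. Linear updating of probabilities appears in Qaqish (2003) and in Bondesson and Thorburn (2008). Here the update is truncated so that it always yields valid probabilities, and the resulting error is controlled in two norms. The error is then removed by the iteration familiar from the open mapping theorem and from Rådström's (1952) cancellation law.

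## 2 Notation

### 2.1 Two-stage estimation

A bounded measurable territory $\mathcal F\subset\mathbb R^q$ is partitioned into PSUs $u_1,\dots,u_N$. The first-stage sample has fixed size $n$, membership indicators $I_i$, and inclusion probabilities $\pi_i\in(0,1)$ and $\pi_{ij}$. In a selected PSU, $m_i\ge2$ points are drawn independently from a density $f_i$ on $u_i$. These draws are independent across PSUs and independent of the first stage.

Let $\hat\tau_i$ be the mean of $\rho(x)/f_i(x)$ over the points of $u_i$. It has expectation $\tau_i=\int_{u_i}\rho$ and variance $V_i$. Let $\hat V_i$ be the sample variance of these values divided by $m_i$. With $\hat z_i=\hat\tau_i/\pi_i$, the HT estimator of $\tau_\rho=\int_{\mathcal F}\rho$ is $\hat\tau_\rho=\sum_iI_i\hat z_i$, and

$$V(\hat\tau_\rho)=\sum_{i,j}\Delta_{ij}\frac{\tau_i\tau_j}{\pi_i\pi_j}+\sum_i\frac{V_i}{\pi_i}.\tag{2.1}$$

Write $H(y,z)=\sum_{i\ne j}I_iI_j(\Delta_{ij}/\pi_{ij})y_iz_j$. The HT and Yates–Grundy variance estimators are

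$$\hat V_{HT}=\sum_iI_i(1-\pi_i)\hat z_i^2+H(\hat z,\hat z)+\sum_i\frac{I_i\hat V_i}{\pi_i},\qquad
\hat V_{YG}=-H(\hat z^2,\mathbf 1)+H(\hat z,\hat z)+\sum_i\frac{I_i\hat V_i}{\pi_i}.\tag{2.2}$$

Products and powers of vectors are taken coordinatewise.

### 2.2 Candidate matrices

Fix $\pi\in(0,1)^N$ with integer sum $n$, and put

$$v_i=\pi_i(1-\pi_i),\qquad d=\sum_iv_i,\qquad\langle y,z\rangle=\sum_iv_iy_iz_i,\qquad\|z\|^2=\langle z,z\rangle.$$

A *candidate* is a symmetric matrix $\Delta$ with $\Delta_{ii}=v_i$ and zero row sums. It is *realized* by a design of fixed size $n$ if that design has inclusion probabilities $\pi_i$ and $\pi_{ij}=\pi_i\pi_j+\Delta_{ij}$. The covariance matrix of any fixed-size design is a candidate.

A *kernel* $k=(k_{ij})$ acts on vectors by $(kz)_i=\sum_jk_{ij}v_jz_j$. Accordingly, kernels are composed by $(kl)_{ij}=\sum_mk_{im}v_ml_{mj}$. We write $\|k\|_{op}$ for the operator norm associated with $\|\cdot\|$, and

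$$\|k\|_*=\max\Big\{\max_{i,j}|k_{ij}|,\ \max_i\Big(\sum_jv_jk_{ij}^2\Big)^{1/2},\ \max_j\Big(\sum_iv_ik_{ij}^2\Big)^{1/2}\Big\}.$$

The kernel of a candidate is defined by

$$\kappa_{ij}=\frac{\Delta_{ij}}{v_iv_j}\quad(i\ne j),\qquad\kappa_{ii}=0.$$

With $\Gamma=\mathrm{Id}+\kappa$, we have $z^\top\Delta z=\langle z,\Gamma z\rangle$ and $\Gamma\mathbf 1=0$. Since $(\kappa\mathbf 1)_i=-1$, the Cauchy–Schwarz inequality gives

$$d\ge\|\kappa\|_*^{-2}.\tag{2.3}$$

For rejective sampling, $\kappa_{ij}$ is close to $-1/d$, and $z^\top\Delta z$ is close to Hájek's form $Q(z)=\min_c\|z-c\mathbf 1\|^2$. We call $z^\top\Delta z/Q(z)$ the design effect of $z$.

## 3 Assumptions

### 3.1 Assumptions on the candidate matrix

Let $\delta\in(0,1)$ and $b>0$.

- **CM1:** The design effects lie between $\delta$ and $1/\delta$; that is, $\delta Q(z)\le z^\top\Delta z\le\delta^{-1}Q(z)$ for all $z$.
- **CM2:** The kernel satisfies $\|\kappa\|_*\le b$.

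Assumption (CM1) is an eigenvalue condition. When $d\ge1$, assumption (CM2) follows from

$$|\Delta_{ij}|\le b\,\frac{v_iv_j}{\sqrt d}\qquad(i\ne j).\tag{3.1}$$

For comparison with CBD, suppose that the $\pi_i$ are of order $n/N$ and bounded away from one. The second-order part of their assumption (FS2) then reads $|\kappa_{ij}|=O(1/d)$. It implies (CM2) with $b=O(n^{-1/2})$, and a bounded largest design effect. By contrast, (3.1) allows entries of order $n^{3/2}/N^2$.

### 3.2 Assumptions on the two-stage design and on the variable

These are needed only for Proposition 5. The territory and $\rho$ are fixed, while the partition varies.

- **TS1:** There is a constant $c>0$ such that $\pi_i\ge cn/N$ and $f_i\ge cN$ on $u_i$, for every $i$.
- **TS2:** $\int_{\mathcal F}\rho^4<\infty$ and $\liminf nV(\hat\tau_\rho)>0$.

Both hold in the setting of CBD. We assume nothing about inclusion probabilities of order three or four.

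## 4 Existence of designs

### 4.1 Designs on the population of PSUs

**Proposition 1.** *For every $\delta\in(0,1)$ there is $b_0(\delta)>0$ with the following property. For any $N$ and any $\pi\in(0,1)^N$ with integer sum, every candidate satisfying (CM1) and (CM2) with $b\le b_0(\delta)$ is realized by a design of fixed size.*

The proof is given in Appendix C. The conclusion is an exact equality for all pairs of PSUs, and the covariances may have any pattern of signs. In particular, in the setting of Section 3.1, every candidate with $|\Delta_{ij}|=O(n/N^2)$ and design effects bounded away from zero is realized once $n$ is large.

The next result, proved in Appendix D, shows that the order in (3.1) is the largest possible. This is so even when all design effects are required to be close to one.

**Proposition 2.** *For every $\delta\in(0,1)$ there are an integer $L$ and a constant $C$ with the following property. For all large $n$, with $N=2Ln$ and $\pi_i=n/N$, some candidate satisfies (CM1) and $|\Delta_{ij}|\le Cv_iv_j/\sqrt d$ for $i\ne j$, and is realized by no design.*

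These matrices pass the usual checks: they are positive semidefinite, and they give $\pi_{ij}=\pi_i\pi_j\{1+O(n^{-1/2})\}$.

The lower bound in (CM1) cannot be replaced by semidefiniteness either. Take equal probabilities, $N$ even and $n$ odd, and split the PSUs into two halves. Let $\Delta_{ij}=-v_i/(N/2-1)$ within each half and $\Delta_{ij}=0$ across halves. This candidate is positive semidefinite, with $\kappa_{ij}=O(1/d)$. A design realizing it would select exactly $n/2$ PSUs in each half, which is impossible.

### 4.2 Designs on the continuous territory

The constant $b_0(\delta)$ does not depend on $N$. We may therefore keep $n$ fixed and refine the partition. This gives designs with prescribed inclusion densities in the sense of Cordy (1993).

**Proposition 3.** *Let $\pi(\cdot)>0$ have integer integral $n$ over $\mathcal F$, and let $h$ be symmetric and measurable on $\mathcal F^2$. Suppose that, for all $x,x'$,*

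$$\int h(x,t)\pi(t)\,dt=-1,\qquad|h(x,x')|\le b,\qquad\int h(x,t)^2\pi(t)\,dt\le b^2,$$

*where $b\le\min\{b_0(\delta/2),1\}/2$. Suppose also that the operator $z\mapsto z+\int h(\cdot,t)z(t)\pi(t)\,dt$ on $L^2(\pi)$ has its spectrum in $[\delta,1/\delta]$ on the orthogonal complement of the constants. Then there is a design of $n$ distinct points with inclusion density $\pi(x)$ and second-order inclusion density $\pi(x)\pi(x')\{1+h(x,x')\}$.*

The proof is given in Appendix E. The first condition on $h$ expresses the fixed sample size. The integral $\int|h|\pi$ may be of order $\sqrt n$.

## 5 Inference under the prescribed designs

### 5.1 Coupling with Poisson sampling

Many designs may realize the same matrix. We select one under which every HT estimator behaves like a Poisson sampling estimator of a transformed variable.

**Proposition 4.** *For every $\delta\in(0,1)$ and $\varepsilon>0$ there is $b_0(\delta,\varepsilon)>0$ with the following property. If (CM1) and (CM2) hold with $b\le b_0(\delta,\varepsilon)$, then $\Delta$ is realized by a design that can be coupled with independent variables $X_i\sim\mathrm{Bernoulli}(\pi_i)$ so that, for all $y,z\in\mathbb R^N$,*

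$$E\Big|\sum_iz_i(I_i-\pi_i)-\sum_i(\Gamma^{1/2}z)_i(X_i-\pi_i)\Big|\le\varepsilon\|z\|,\tag{5.1}$$

$$E\big|H(y,z)-\langle y,\kappa z\rangle\big|\le\varepsilon\|y\|\,\|z\|.\tag{5.2}$$

This is proved together with Proposition 1 in Appendix C. The two sums in (5.1) have exactly the same variance.

### 5.2 Totals and plug-in estimators

**Proposition 5.** *Consider a sequence of candidates satisfying (CM1) with a fixed $\delta$, and (CM2) with $b\to0$. They are eventually realized by designs, depending only on the candidates, such that under (TS1) and (TS2)*

$$\frac{\hat\tau_\rho-\tau_\rho}{\sqrt{V(\hat\tau_\rho)}}\longrightarrow_{\mathcal L}\mathcal N(0,1),\qquad\frac{\hat V}{V(\hat\tau_\rho)}\longrightarrow_{Pr}1,$$

*where $\hat V$ is either estimator in (2.2).*

*Moreover, let $\boldsymbol\rho$ be a vector of functions in $L^4(\mathcal F)$, and let $g$ be continuously differentiable near $\boldsymbol\tau=\int\boldsymbol\rho$. Suppose that (TS1) holds and that $l=\nabla g(\boldsymbol\tau)^\top\boldsymbol\rho$ satisfies (TS2). Then $\{g(\hat{\boldsymbol\tau})-g(\boldsymbol\tau)\}/\hat V^{1/2}\to_{\mathcal L}\mathcal N(0,1)$, where $\hat V$ is computed from $\hat l=\nabla g(\hat{\boldsymbol\tau})^\top\boldsymbol\rho$.*

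The proof is given in Appendix F. The variance (2.1) need not be close to that of rejective sampling. The variance estimators are computed directly from the prescribed matrix.

## 6 An example

Let $\mathcal F$ be the unit square, divided into a regular $M\times M$ grid with centres $x_i$. Take $N=M^2$ and $\pi_i=n/N$, and write $v$ for the common value of the $v_i$. For each discrete frequency $k\in(\mathbb Z/M\mathbb Z)^2$, choose a number $\gamma_k=\gamma_{-k}$, with $\gamma_0=0$ and $\gamma_k\in[\delta,1/\delta]$ otherwise. Define

$$\Delta_{ij}=\frac{tv}{N}\sum_k\gamma_k\cos\{2\pi k^\top(x_i-x_j)\},\qquad t=\frac N{\sum_k\gamma_k},\qquad s=\frac1d\sum_k|\gamma_k-1|.$$

This is a candidate, and the first term of (2.1) equals

$$\frac{t(1-n/N)}n\sum_k\gamma_k\Big|\sum_j\tau_je^{2\pi\mathrm ik^\top x_j}\Big|^2.$$

Thus $t\gamma_k$ is the design effect of frequency $k$, and $|1/t-1|\le s/4$.

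For $i\ne j$ we have $\kappa_{ij}=(t/d)\sum_k(\gamma_k-1)\cos\{2\pi k^\top(x_i-x_j)\}$. Hence $|\kappa_{ij}|\le ts$, and Parseval's identity gives $\sum_jv\kappa_{ij}^2\le t^2s/\delta$. If $s\le1$, then (CM1) holds with $\delta/2$ and (CM2) holds with $b=2\sqrt{s/\delta}$.

By Proposition 1, the values $\gamma_k$ can be chosen freely at any symmetric set of at most $c(\delta)d$ nonzero frequencies, the others being left at one. If $o(d)$ frequencies are modified and $d\to\infty$, Proposition 5 applies as well. Under $|\kappa_{ij}|=O(1/d)$, on the other hand, $\sum_k(t\gamma_k-1)^2=\sum_{i,j}v^2\kappa_{ij}^2$ is bounded. Only boundedly many frequencies could then be modified by a fixed amount.

## 7 Conclusion

Joint inclusion probabilities can be treated as free parameters of a survey, subject to the spectral condition (CM1), up to relative departures from independence of order $n^{-1/2}$. Beyond that order, further combinatorial constraints appear. Below it, the matrix can always be realized by a design that supports normal inference.

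We have not optimized $b_0(\delta)$, and we do not claim that its value is useful at ordinary survey sizes. The design is a mixture of explicit two-step procedures, but defining the mixture requires their exact covariances, so the proof does not provide a fast exact algorithm. The best dependence of $b_0$ on $\delta$ remains open, as does normality when $b$ is small but fixed.

## Appendix A. Preliminary results

### A.1 Inequalities for kernels

**Lemma 1.** *Let $k,l$ be kernels, and suppose that $d\ge1$.*

1. *If all $|k_{ij}|\le t$, then $\|k\|_{op}\le td$ and $\|k\|_*\le t\sqrt d$. If $k$ is also diagonal, both norms are at most $t$.*
2. *We have $|(kz)_i|\le\|k\|_*\|z\|$, and the kernel $(k_{ij}^2)$ has operator norm at most $\|k\|_*^2$.*
3. *We have $\|kl\|_*\le\max\{\|k\|_*\|l\|_*,\ \|k\|_*\|l\|_{op},\ \|k\|_{op}\|l\|_*\}$.*
4. *Let $\kappa$ be the kernel of a positive semidefinite candidate, with $\|\kappa\|_*\le\beta\le1$. Then $B=\Gamma^{1/2}-\mathrm{Id}$ is a symmetric kernel with $B\mathbf 1=-\mathbf 1$, $2B+B^2=\kappa$, $\|B\|_*\le\beta$ and $|B_{ii}|\le\beta^2$.*

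*Proof.* Parts 1 and 2 follow from the Cauchy–Schwarz inequality and Schur's test. For part 3, an entry of $kl$ is the inner product of a row of $k$ and a column of $l$. A column of $kl$ is the image under $k$ of a column of $l$, and rows are treated by transposition.

For part 4, write $B=(\mathrm{Id}+\Gamma^{1/2})^{-1}\kappa$. The first factor is a contraction, so the columns of $B$, and hence its rows, have norm at most $\beta$. Therefore $|(B^2)_{ij}|\le\beta^2$, and the entrywise bounds follow from $2B=\kappa-B^2$. ∎

### A.2 Moments of the Rao–Sampford design

The following facts about the design of Sampford (1967) are essentially classical. We prove them in the form that we need.

**Lemma 2.** *Let $p\in[0,1]^N$ have integer sum $n$. Put $w_i=p_i(1-p_i)$ and suppose that $w=\sum_iw_i\ge2$. There is a design of size $n$ whose centred indicators $e_i=I_i-p_i$ have mean zero and satisfy*

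$$|Ee_ie_j|\le Cw_iw_j/w,\qquad|Ee_ie_je_k|\le Cw_iw_jw_k/w\tag{A.1}$$

*for distinct indices, where $C$ is an absolute constant. Moreover, for all $c\in\mathbb R^N$ and all $j$,*

$$E\Big(\sum_ic_ie_i\Big)^2\le C\sum_iw_ic_i^2,\qquad E\Big(|e_j|\,\Big|\sum_{i\ne j}c_ie_i\Big|\Big)\le Cw_j\Big(\sum_iw_ic_i^2\Big)^{1/2}.\tag{A.2}$$

*Proof.* Let the $Y_i\sim\mathrm{Bernoulli}(p_i)$ be independent. Let $S$ be their sum, and $S_{-K}$ their sum outside a set $K$. The design is the law of $Y$ reweighted by $\alpha=1\{S=n\}\sum_kY_k(1-p_k)$.

Write $\partial_kf$ for the difference between the values of $f$ at $Y_k=1$ and $Y_k=0$. Apply the identity $E\{(Y_k-p_k)g\}=w_kE\partial_kg$ to $g=f1\{S\ge n\}$, and sum over $k$. This gives

$$E(\alpha f)=E\{(S-n)_+f\}-\sum_kw_kE\big(\partial_kf\,1\{S_{-k}\ge n\}\big).$$

Let $h(m)=(m-n)_+$, and let $\nabla$ be the forward difference, so that $\nabla h(m)=1\{m\ge n\}$. Taking $f=\prod_{i\in K}(Y_i-p_i)$ yields

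$$E(\alpha f)=(1-|K|)\Big(\prod_{i\in K}w_i\Big)E\nabla^{|K|}h(S_{-K}).$$

For $|K|=1$, this shows that $Ee_i=0$. For $K=\emptyset$, Hölder's inequality and $E(S-n)^4\le3w^2+w$ give $E\alpha=\frac12E|S-n|\ge\sqrt w/4$.

For $|K|=2$ or $3$, use $\nabla^2h(m)=1\{m=n-1\}$. The characteristic function of $S_{-K}$ is bounded by $\exp\{-w(1-\cos t)/2\}$, so all point probabilities of $S_{-K}$ are at most $C/\sqrt w$. This proves (A.1).

The first bound in (A.2) follows from (A.1) and $(\sum_iw_i|c_i|)^2\le w\sum_iw_ic_i^2$. For the second, use $|e_j|=2w_j+(1-2p_j)e_j$ and $e_i^2=w_i+(1-2p_i)e_i$. Expanding in the same way gives

$$E\Big\{|e_j|\Big(\sum_{i\ne j}c_ie_i\Big)^2\Big\}\le Cw_j\sum_iw_ic_i^2.$$

We conclude by the Cauchy–Schwarz inequality, since $E|e_j|=2w_j$. ∎

## Appendix B. An approximating design

Fix $\Lambda\ge1$ and $\theta\in(0,1/2)$. In this appendix, $C$ denotes constants that depend only on $\Lambda$, and $C_\theta$ constants that depend only on $\Lambda$ and $\theta$. We write $x_i=I_i-\pi_i$ and $\xi_i=X_i-\pi_i$.

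**Lemma 3.** *Let $\beta$ be sufficiently small, depending only on $\Lambda$ and $\theta$. Let $\kappa$ be the kernel of a candidate with $0\preceq\Gamma\preceq\Lambda\,\mathrm{Id}$ and $\|\kappa\|_*\le\beta$. There is a design of size $n$ with inclusion probabilities $\pi$, coupled with independent $X_i\sim\mathrm{Bernoulli}(\pi_i)$, for which the following hold with $\epsilon=C\sqrt\theta+C_\theta\beta$.*

*(a) Its kernel $\kappa'$ satisfies $\|\kappa'-\kappa\|_{op}\le\epsilon$ and $\|\kappa'-\kappa\|_*\le\epsilon\beta$.*

*(b) For all $z$, $E|\sum_iz_ix_i-\sum_i(\Gamma^{1/2}z)_i\xi_i|\le\epsilon\|z\|$.*

*(c) For every symmetric kernel $k$ with zero diagonal, $\|k\|_{op}\le\Lambda$ and $\|k\|_*\le\beta$, and for all $y,z$, we have $E|\sum_{i,j}k_{ij}y_iz_jx_ix_j|\le\epsilon\|y\|\|z\|$.*

The proof occupies the rest of this appendix. By (2.3), $d\ge\beta^{-2}$, so $d$ is as large as we need.

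### B.1 The adjusted probabilities

Let $B=\Gamma^{1/2}-\mathrm{Id}$, and let $A$ be $B$ with its diagonal set to zero. By Lemma 1,

$$\|A\|_{op}\le C,\qquad\|A\|_*\le\beta,\qquad|1+(A\mathbf 1)_i|\le\beta^2.\tag{B.1}$$

Call a kernel $k$ *negligible* if $\|k\|_{op}\le C_\theta\beta$ and $\|k\|_*\le C_\theta\beta^2$. By Lemma 1, this property is preserved by transposition, by deleting the diagonal, and by multiplication by $A$ or $B$ on either side. Since $A-B$ is negligible, so is $2A+A^2-\kappa$.

Let $J_i\sim\mathrm{Bernoulli}(\theta)$ and $X_i\sim\mathrm{Bernoulli}(\pi_i)$ all be independent, and put $\omega_i=(J_i,X_i)$. The PSUs with $J_i=0$ will be decided by $X_i$, and the others afterwards. Let $s=\theta/16$ and $\varphi(t)=s\sin(t/s)-t$, so that $|\varphi'(t)|\le|t|/s$ and $|\varphi''|\le1/s$. Define

$$W_i=(1-J_i)\xi_i,\qquad F_i=\sum_jA_{ij}W_j,\qquad r_i=\varphi(F_i)-E\varphi(F_i),\qquad G_i=F_i+r_i.$$

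Thus $G_i$ is the centred version of $s\sin(F_i/s)$. It does not depend on $\omega_i$, and

$$|G_i|\le\theta/8,\qquad EG_i^2\le EF_i^2\le\beta^2.$$

To restore the sample size, put

$$D=\sum_iv_iJ_i,\qquad T=\sum_iW_i+\frac1\theta\sum_iv_iJ_iG_i,\qquad\eta=-\frac T{\max(D,\theta d/2)},$$

$$U_i=J_i\Big(\frac{G_i}\theta+\eta\Big),\qquad\tilde p_i=\pi_i+W_i+v_iU_i.$$

With $K_i=J_i/\theta-1$, we have $U_i=F_i+R_i$, where $R_i=r_i+K_iG_i+J_i\eta$.

### B.2 Second moments of the remainder

We show that

$$E\eta^2\le C_\theta\frac{\beta^2}d,\qquad ER_i^2\le C_\theta\beta^2,\qquad E\Big(\sum_iv_iz_iR_i\Big)^2\le C_\theta\beta^2\|z\|^2.\tag{B.2}$$

First let $f=\sum_jv_jz_j\varphi(F_j)$. A superscript $k$ will mean that $W_k$ is replaced by zero. Taylor's formula gives $|f-f^k|\le|W_k|g_k$, where

$$g_k=\Big|\sum_jv_jz_jA_{jk}\varphi'(F_j^k)\Big|+\frac1s\sum_jv_j|z_j|A_{jk}^2.$$

Since $g_k$ does not depend on $\omega_k$, the Efron–Stein inequality gives $\operatorname{Var}f\le\sum_kv_kEg_k^2$. With $y_j=z_j\varphi'(F_j)$, we have

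$$g_k\le|(Ay)_k|+\frac2s\sum_jv_j|z_j|A_{jk}^2,\qquad E\|y\|^2\le\frac{\beta^2}{s^2}\|z\|^2.$$

By (B.1) and Lemma 1(2), it follows that

$$E\Big(\sum_jv_jz_jr_j\Big)^2\le C_\theta\beta^2\|z\|^2.\tag{B.3}$$

Next, $E(K_iG_i)^2\le\beta^2/\theta$. For $i\ne j$, condition on all coordinates other than $\omega_i$ and $\omega_j$. Then $K_jG_i$ depends only on $\omega_j$, and $K_iG_j$ only on $\omega_i$. Since $EK_j=0$ and $|G_i-G_i^j|\le|A_{ij}W_j|$, the conditional mean of $K_jG_i$ is at most $|A_{ij}|E|K_jW_j|\le|A_{ij}|$ in absolute value. Hence $|E(K_iG_iK_jG_j)|\le A_{ij}^2$, and Lemma 1(2) gives

$$E\Big(\sum_jv_jz_jK_jG_j\Big)^2\le C_\theta\beta^2\|z\|^2.\tag{B.4}$$

Finally,

$$T=\sum_i\{1+(A\mathbf 1)_i\}W_i+\sum_iv_i(r_i+K_iG_i).$$

Applying (B.1), and (B.3) and (B.4) with $z=\mathbf 1$, we get $ET^2\le C_\theta\beta^2d$. This proves the bound on $\eta$. The other two bounds in (B.2) follow, because $Er_i^2\le4\beta^2$ and $|\sum_iv_iz_iJ_i|\le\sqrt d\,\|z\|$.

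### B.3 Covariances of the adjusted probabilities

Define the kernel $L_{ij}=E(W_iR_j)/v_i$. We show that it is negligible. Since

$$\langle y,Lz\rangle=E\Big\{\Big(\sum_iy_iW_i\Big)\Big(\sum_jv_jz_jR_j\Big)\Big\},$$

(B.2) gives $\|L\|_{op}\le C_\theta\beta$.

For the entries, let $\partial_if$ now be the value of $f$ at $\omega_i=(0,1)$ minus its value at $\omega_i=(0,0)$. Then $L_{ij}=(1-\theta)E\partial_iR_j$, and $L_{ii}=0$. For $j\ne i$,

$$\partial_iR_j=\partial_ir_j+K_j\partial_iG_j+J_j\partial_i\eta.$$

The middle term has mean zero, since $\partial_iG_j$ does not depend on $\omega_j$. The first satisfies $|\partial_ir_j|\le|A_{ij}|(|F_j^i|+\beta)/s$, so that $E|\partial_ir_j|\le C_\theta\beta|A_{ij}|$.

For the last term, $D$ does not depend on $X_i$. Hence $|\partial_i\eta|\le2|\partial_iT|/(\theta d)$, where

$$\partial_iT=\{1+(A\mathbf 1)_i\}+\sum_kv_kK_kA_{ki}+\frac1\theta\sum_kv_kJ_k\partial_ir_k.$$

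The three terms have $L^1$ norms at most $\beta^2$, $\beta/\sqrt\theta$ and $C_\theta\beta\sum_kv_k|A_{ki}|\le C_\theta\beta^2\sqrt d$, respectively. As $\beta\sqrt d\ge1$, we obtain

$$|L_{ij}|\le C_\theta\big(\beta|A_{ij}|+\beta^2/\sqrt d\big).$$

Thus $\|L\|_*\le C_\theta\beta^2$, and $L$ is negligible.

The kernel $(ER_iR_j)$ is negligible too. Indeed, (B.2) bounds its entries and its operator norm by $C_\theta\beta^2$, and its rows are controlled by $|E(R_i\sum_jv_jz_jR_j)|\le C_\theta\beta^2\|z\|$.

Now $E(F_iR_j)=(AL)_{ij}$. For $i\ne j$, expanding the product therefore gives

$$\frac{E\{(\tilde p_i-\pi_i)(\tilde p_j-\pi_j)\}}{v_iv_j}=(1-\theta)(2A+A^2)_{ij}+L_{ij}+L_{ji}+(AL)_{ij}+(AL)_{ji}+ER_iR_j.\tag{B.5}$$

The right-hand side is $(1-\theta)\kappa_{ij}$ plus the entry of a negligible kernel.

### B.4 Definition of the design

For every $i$,

$$|U_i|\le\Xi:=\frac14+\frac{2|\sum_kW_k|}{\theta d}.$$

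Let $\mathcal G$ be the event that $D\ge\theta d/2$ and $|\sum_kW_k|\le\theta d/16$. On $\mathcal G$ we have $\sum_i\tilde p_i=n$ and $|U_i|\le3/8$. Also, $\tilde p_i=X_i$ if $J_i=0$, and $\tilde p_i=\pi_i+v_iU_i$ if $J_i=1$. Note that

$$|t|\le\tfrac12\quad\Longrightarrow\quad v_i/2\le(\pi_i+v_it)(1-\pi_i-v_it)\le2v_i.\tag{B.6}$$

Hence $\tilde p\in[0,1]^N$ on $\mathcal G$.

Condition on $\omega_i$ and $\omega_j$. Up to terms bounded by 2, both $\sum_kW_k$ and $D-\theta d$ are then sums of independent centred variables, bounded by one and of total variance at most $d$. By Bernstein's inequality, the conditional probability of $\mathcal G^c$ is at most $C_\theta e^{-d/C_\theta}$. The conditional fourth moment of $\Xi$ is at most $C_\theta$.

Since $|\tilde p_i-\pi_i|\le(|W_i|+v_i)(1+\Xi)$ and $E|W_i|\le2v_i$, it follows that $P(\mathcal G^c)\le\theta$ and, for $i\ne j$,

$$E\big(|\tilde p_i-\pi_i|1_{\mathcal G^c}\big)\le\frac{C_\theta v_i}{d^2},\qquad E\big(|\tilde p_i-\pi_i||\tilde p_j-\pi_j|1_{\mathcal G^c}\big)\le\frac{C_\theta v_iv_j}{d^2}.\tag{B.7}$$

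Let $\mathcal A$ be the intersection of $\mathcal G$ with an independent event of probability $1-\theta$, so that $\theta\le P(\mathcal A^c)\le2\theta$. Define

$$p=\tilde p\ \text{ on }\mathcal A,\qquad p=\pi+v\mu\ \text{ on }\mathcal A^c,\qquad\text{where}\quad\mu_i=-\frac{E\{(\tilde p_i-\pi_i)1_{\mathcal A}\}}{v_iP(\mathcal A^c)}.$$

Then $Ep=\pi$. Also $\sum_iv_i\mu_i=0$, so $p$ always has sum $n$. Since $E(\tilde p_i-\pi_i)=v_iE(J_i\eta)$, equations (B.2) and (B.7) give

$$|\mu_i|\le C_\theta\beta/\sqrt d\le1/2.\tag{B.8}$$

Put $w_i=p_i(1-p_i)$ and $w=\sum_iw_i$. By (B.6),

$$w_i\le2v_iJ_i,\quad w\ge\theta d/4\quad\text{on }\mathcal A;\qquad w_i\le2v_i,\quad w\ge d/2\quad\text{on }\mathcal A^c.\tag{B.9}$$

Given all the preceding variables, draw the sample by Lemma 2 with probabilities $p$, and write $e=I-p$. The resulting design has size $n$ and inclusion probabilities exactly $\pi$.

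### B.5 Proof of Lemma 3

*Part (a).* For $i\ne j$,

$$\operatorname{Cov}(I_i,I_j)=(1-\theta)E\{(\tilde p_i-\pi_i)(\tilde p_j-\pi_j)1_{\mathcal G}\}+P(\mathcal A^c)v_iv_j\mu_i\mu_j+Ee_ie_j.$$

Divide by $v_iv_j$. By (B.5), (B.7), (B.8) and Lemma 1(1), the first two terms give $(1-\theta)^2\kappa$ plus a negligible kernel. By (A.1) and (B.9),

$$\frac{|Ee_ie_j|}{v_iv_j}\le C\Big\{\frac{E(J_iJ_j)}{\theta d}+\frac{P(\mathcal A^c)}d\Big\}\le\frac{C\theta}d.$$

A kernel with such entries has operator norm at most $C\theta$, and $*$-norm at most $C\theta/\sqrt d\le C\theta\beta$. The same two bounds hold for $\{1-(1-\theta)^2\}\kappa$. This proves (a).

*Part (b).* By (A.2) and (B.9), $E(\sum_iz_ie_i)^2\le C\theta\|z\|^2$. It remains to consider

$$\sum_iz_i(p_i-\pi_i)-\sum_i(\Gamma^{1/2}z)_i\xi_i.$$

On $\mathcal A$, this difference equals

$$\sum_iv_iz_iR_i+\sum_i\{(A-B)z\}_iW_i-\sum_i(\Gamma^{1/2}z)_iJ_i\xi_i.$$

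These three sums have $L^2$ norms at most $C_\theta\beta\|z\|$, $\beta^2\|z\|$ and $C\sqrt\theta\|z\|$. On $\mathcal A^c$, the difference equals $\langle z,\mu\rangle-\sum_i(\Gamma^{1/2}z)_i\xi_i$. By (B.8) and the Cauchy–Schwarz inequality, this event contributes at most $(C_\theta\beta+C\sqrt\theta)\|z\|$ to the $L^1$ norm.

*Part (c).* Put $\Phi(a,a')=\sum_{i,j}k_{ij}y_iz_ja_ia'_j$ and $\sigma_j=(\sum_iv_ik_{ij}^2y_i^2)^{1/2}$. Then $\|\sigma\|\le\beta\|y\|$, so that

$$\sum_jv_j|z_j|\sigma_j\le\beta\|y\|\|z\|.\tag{B.10}$$

Write $x=1_{\mathcal A}W+O$, where $O=vU'+e$ and $U'=1_{\mathcal A}U+1_{\mathcal A^c}\mu$. We have $|U_i'|\le1$ and $EU_i'^2\le C_\theta\beta^2$. Given the variables that precede the final draw, both $|O_j|$ and $|e_j|$ have conditional mean at most $5v_j$. Now

$$\Phi(x,x)=1_{\mathcal A}\{\Phi(W,W)+\Phi(W,O)+\Phi(O,W)\}+\Phi(vU',O)+\Phi(e,vU')+\Phi(e,e).$$

We bound these terms in turn.

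- By independence and $|k_{ij}|\le\beta$, we have $E\Phi(W,W)^2\le2\beta^2\|y\|^2\|z\|^2$.
- By conditioning, $E|\Phi(W,O)|\le5\sum_jv_j|z_j|\,E|\sum_ik_{ij}y_iW_i|\le5\sum_jv_j|z_j|\sigma_j$, and (B.10) applies. The term $\Phi(O,W)$ is symmetric.
- Similarly, $E|\Phi(vU',O)|\le5\|z\|\,E\|k(yU')\|\le C_\theta\beta\|y\|\|z\|$. The term $\Phi(e,vU')$ is bounded in the same way, with $y$ and $z$ exchanged.
- By (A.2) and (B.9), $E|\Phi(e,e)|\le C\sum_jv_j|z_j|\sigma_j$, and (B.10) applies again.

This completes the proof of Lemma 3. ∎

## Appendix C. Proof of Propositions 1 and 4

Let $\Lambda=1+1/\delta$ and fix $\alpha\in(0,\delta/4]$. Choose $\theta$, and then $\beta\le\alpha$, so that Lemma 3 applies with $\epsilon\le\alpha$. Suppose that $b\le\beta/2$.

Let $\mathcal B$ be the set of symmetric kernels $h$ with zero diagonal such that

$$h\mathbf 1=0,\qquad\|h\|_{op}\le2\alpha,\qquad\|h\|_*\le\beta/2.$$

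For $h\in\mathcal B$, the kernel $\kappa+h$ is that of a candidate, and $\|\kappa+h\|_*\le\beta$. Both $\Gamma$ and $h$ vanish on constants, so (CM1) gives $0\preceq\Gamma+h\preceq\Lambda\,\mathrm{Id}$. Lemma 3 then provides a design $P_h$, whose kernel we denote by $\kappa(h)$. Put

$$\Psi(h)=2\{\kappa+h-\kappa(h)\}.$$

This is twice the difference of the kernels of two candidates. Hence it is symmetric, has zero diagonal and vanishes on constants. By Lemma 3(a), its two norms are at most $2\alpha$ and $2\alpha\beta\le\beta/2$. Thus $\Psi$ maps $\mathcal B$ into itself.

Let $h_0=0$ and $h_{t+1}=\Psi(h_t)$, so that $\kappa(h_t)=\kappa+h_t-h_{t+1}/2$. Consider the mixture

$$P=\sum_{t\ge0}2^{-t-1}P_{h_t}.$$

All its components have size $n$ and inclusion probabilities $\pi$. Its kernel is therefore

$$\sum_{t\ge0}2^{-t-1}\kappa(h_t)=\kappa+\sum_{t\ge0}\big(2^{-t-1}h_t-2^{-t-2}h_{t+1}\big)=\kappa.$$

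Taking $\alpha=\delta/4$ proves Proposition 1.

For Proposition 4, draw the mixture index independently of $X$. For positive semidefinite operators, the standard square-root inequality gives

$$\|(\Gamma+h)^{1/2}-\Gamma^{1/2}\|_{op}\le\|h\|_{op}^{1/2}.$$

By Lemma 3(b), the left-hand side of (5.1) is therefore at most $(\alpha+\sqrt{2\alpha})\|z\|$.

To prove (5.2), let $\bar\pi_i=1-\pi_i$. Then $\pi_{ij}=\pi_i\pi_j(1+\bar\pi_i\bar\pi_j\kappa_{ij})>0$, and

$$\frac{\Delta_{ij}}{\pi_{ij}}=\bar\pi_i\bar\pi_j\kappa_{ij}\Big(1-\frac{\Delta_{ij}}{\pi_{ij}}\Big).$$

Replacing $\Delta_{ij}/\pi_{ij}$ by $\bar\pi_i\bar\pi_j\kappa_{ij}$ thus changes $H(y,z)$, in $L^1$, by at most $\sum_{i,j}v_iv_j\kappa_{ij}^2|y_iz_j|\le b^2\|y\|\|z\|$. Since $\bar\pi_iI_i=v_i+\bar\pi_ix_i$, the modified sum equals

$$\langle y,\kappa z\rangle+\sum_i\bar\pi_i\{y_i(\kappa z)_i+z_i(\kappa y)_i\}x_i+\sum_{i,j}\kappa_{ij}(\bar\pi_iy_i)(\bar\pi_jz_j)x_ix_j.$$

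By (CM1) and Lemma 1(2), the second term has $L^2$ norm at most $2b\delta^{-1/2}\|y\|\|z\|$. By Lemma 3(c), applied to each component with $k=\kappa$, the third has $L^1$ norm at most $\alpha\|y\|\|z\|$. Since $b\le\alpha$, both (5.1) and (5.2) follow on taking $\alpha$ small enough. ∎

## Appendix D. Proof of Proposition 2

Put $a=5\sqrt{\log(2eL)}$, and choose $L$ so large that $6a/\sqrt L\le1-\delta$. Let $m=Ln$, $N=2m$ and $f=n/N$.

Let $Z$ be a symmetric $m\times m$ matrix with zero diagonal and independent uniform signs above the diagonal. Define

$$\sigma=\begin{pmatrix}Z&-Z\\-Z&Z\end{pmatrix},\qquad\Delta=\Delta^{SRS}+\frac{af^2}{\sqrt n}\,\sigma,$$

where $\Delta^{SRS}$ is the covariance matrix of simple random sampling. The matrix $\sigma$ has zero diagonal and zero row sums, so $\Delta$ is a candidate. Its kernel satisfies $|\kappa_{ij}|\le4a/\sqrt n+2/d\le C/\sqrt d$.

With probability tending to one, the spectral norm of $Z$ is at most $3\sqrt m$ (Füredi and Komlós, 1981). In that case all design effects are within

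$$\frac{af}{(1-f)\sqrt n}\,6\sqrt m\le\frac{6a}{\sqrt L}\le1-\delta$$

of $N/(N-1)$. Since $2-\delta<1/\delta$, assumption (CM1) holds for large $n$.

Now fix a sample of size $n$, with indicator vector $I$. Then $I^\top\sigma I=y^\top Zy$, where $y\in\{-1,0,1\}^m$ has at most $n$ nonzero coordinates. Hoeffding's inequality gives

$$P\big(I^\top\sigma I\ge an^{3/2}/2\big)\le\exp(-a^2n/16)=(2eL)^{-25n/16}.$$

There are at most $(2eL)^n$ samples. For large $n$ we can therefore fix $Z$ such that (CM1) holds and $I^\top\sigma I<an^{3/2}/2$ for every sample. A design realizing $\Delta$ would satisfy

$$E(I^\top\sigma I)=\frac{af^2}{\sqrt n}\sum_{i,j}\sigma_{ij}^2=an^{3/2}\Big(1-\frac1m\Big)\ge\frac{an^{3/2}}2,$$

which is a contradiction. ∎

## Appendix E. Proof of Proposition 3

The Cauchy–Schwarz inequality gives $n\ge b^{-2}\ge4$. Partition $\mathcal F$ by dyadic cubes of decreasing size, discarding null cells. Put $\pi_i=\int_{u_i}\pi$, so that $\epsilon=\max_i\pi_i\to0$ while $n$ stays fixed.

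Let $h_{ij}$ be the average of $h$ over $u_i\times u_j$ with weight $\pi(x)\pi(x')$. By Jensen's inequality, $|h_{ij}|\le b$ and $\sum_j\pi_jh_{ij}^2\le b^2$. The matrix $\Delta^0_{ij}=\pi_i1\{i=j\}+\pi_i\pi_jh_{ij}$ has zero row sums. The spectral assumption, applied to step functions, gives

$$\delta Q^0(z)\le z^\top\Delta^0z\le\delta^{-1}Q^0(z),\qquad Q^0(z)=\min_c\sum_i\pi_i(z_i-c)^2.$$

The diagonal of $\Delta^0$ must still be corrected. Set

$$\Delta_{ii}=v_i,\qquad\Delta_{ij}=\pi_i\pi_j(h_{ij}+a_i+a_j)\quad(i\ne j).$$

The row sums vanish if

$$(n-2\pi_i)a_i+c=\pi_i(1+h_{ii}),\qquad c=\sum_j\pi_ja_j.$$

Eliminating the $a_i$ shows that this system has a solution with $0\le c\le2\epsilon$ and $|a_i|\le2\epsilon$.

The matrix $\Delta-\Delta^0$ has zero row sums, and $|z^\top(\Delta-\Delta^0)z|\le Cn\epsilon\sum_i\pi_iz_i^2$. Its quadratic form is therefore bounded by $Cn\epsilon Q^0(z)$. Also $(1-\epsilon)Q^0\le Q\le Q^0$. For fine partitions, $\Delta$ thus satisfies (CM1) with $\delta/2$ and (CM2) with $2b$. By Proposition 1, it is realized by some design.

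In each selected cell, draw one point with density $\pi(x)/\pi_i$, and list the $n$ points in random order. Each point has density $\pi/n$. Each pair has density

$$\frac{\pi(x)\pi(x')(1+h_{ij}+a_i+a_j)}{n(n-1)}\quad\text{on }u_i\times u_j,\ i\ne j,$$

and density zero on the diagonal cells. By martingale convergence, and since $\sum_i\pi_i^2\le n\epsilon$, this density converges in $L^1$ to $\pi(x)\pi(x')\{1+h(x,x')\}/\{n(n-1)\}$.

The laws of the $n$-tuples are supported by the compact set $\overline{\mathcal F}^{\,n}$. Any weak limit point has the required marginals of orders one and two. These marginals are absolutely continuous and carried by $\mathcal F$ and $\mathcal F^2$, so the points are almost surely distinct and in $\mathcal F$. ∎

## Appendix F. Proof of Proposition 5

Since $b\to0$, we have $n\ge d\to\infty$, and we may use the designs of Proposition 4 with $\varepsilon\to0$. Draw second-stage samples in all PSUs, independently of $(I,X)$. Put $z=E\hat z$ and $\zeta=\hat z-z$, and keep the notation $x=I-\pi$ and $\xi=X-\pi$.

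By Jensen's inequality, both $E\hat\tau_i^4$ and $E\hat V_i^2$ are at most $\int_{u_i}\rho^4/f_i^3$. Hence (TS1) and $\rho\in L^4$ give

$$\sum_i\pi_iE\hat z_i^4=O(n^{-3}),\qquad\sum_i\pi_iE\hat z_i^2=O(n^{-1}),\qquad\sum_iE\hat V_i^2=O(N^{-3}).\tag{F.1}$$

The first two bounds also hold for $z$ and for $\zeta$. Moreover,

$$V(\hat\tau_\rho)=\langle z,\Gamma z\rangle+\sum_i\pi_iE\zeta_i^2=E\langle\hat z,\Gamma\hat z\rangle+\sum_iV_i=O(n^{-1}).\tag{F.2}$$

*Asymptotic normality.* We have $\hat\tau_\rho-\tau_\rho=\sum_i\hat z_ix_i+\sum_i\pi_i\zeta_i$. Apply (5.1) conditionally on $\hat z$. With $B=\Gamma^{1/2}-\mathrm{Id}$, this gives

$$\hat\tau_\rho-\tau_\rho=\sum_iY_i+\sum_i(B\zeta)_i\xi_i+o_p(n^{-1/2}),\qquad Y_i=(\Gamma^{1/2}z)_i\xi_i+\zeta_iX_i.$$

The $\zeta_i$ are independent and centred. By Lemma 1(4), the second sum has second moment $E\|B\zeta\|^2\le b^2E\|\zeta\|^2=o(n^{-1})$.

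The $Y_i$ are independent and centred, and their variances add up to (F.2). Since $|(Bz)_i|\le b\|z\|$ and $\|B\|_{op}$ is bounded,

$$\sum_iEY_i^4\le C\Big\{\sum_i\pi_i(z_i^4+E\zeta_i^4)+b^2\|z\|^4\Big\}=o(n^{-2}).$$

Lyapunov's theorem and (TS2) give the normal limit.

*Variance estimation.* Condition on the second stage, and recall that $\langle\hat z^2,\kappa\mathbf 1\rangle=-\|\hat z\|^2$. By (5.2) and (CM1), the sum of the first two terms of either estimator in (2.2) differs from $\langle\hat z,\Gamma\hat z\rangle$, in conditional $L^1$ norm, by at most

$$\varepsilon\|\hat z\|^2+(\varepsilon\sqrt d+\delta^{-1/2})\|\hat z^2\|.$$

By (F.1), the expectation of this bound is $o(n^{-1})$. Next,

$$\langle\hat z,\Gamma\hat z\rangle=\langle z,\Gamma z\rangle+2\langle\Gamma z,\zeta\rangle+\|\zeta\|^2+\langle\zeta,\kappa\zeta\rangle.$$

By (F.1), $\max_iv_iE\zeta_i^2=O(n^{-3/2})$. The three random terms therefore have variances at most, respectively,

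$$4\|\Gamma z\|^2\max_iv_iE\zeta_i^2=O(n^{-5/2}),\qquad\sum_iv_i^2E\zeta_i^4=O(n^{-3}),\qquad2b^2(E\|\zeta\|^2)^2=o(n^{-2}).$$

Finally,

$$\sum_i\frac{I_i\hat V_i}{\pi_i}-\sum_iV_i=\sum_i\frac{x_i\hat V_i}{\pi_i}+\sum_i(\hat V_i-V_i).$$

By (CM1), (TS1) and (F.1), both sums on the right have second moment $O(n^{-3})$. Together with (F.2), these bounds give

$$n\{\hat V-V(\hat\tau_\rho)\}\longrightarrow_{Pr}0.\tag{F.3}$$

Ratio consistency follows from (TS2).

*Plug-in estimators.* Equations (F.2) and (F.3) use only $\rho\in L^4$, and not the lower bound in (TS2). Hence $\hat{\boldsymbol\tau}-\boldsymbol\tau=O_p(n^{-1/2})$, and

$$g(\hat{\boldsymbol\tau})-g(\boldsymbol\tau)=\hat\tau_l-\tau_l+o_p(n^{-1/2}).$$

Each variance estimator is a quadratic form in the variable. By polarization, its matrix on the components of $\boldsymbol\rho$ is $O_p(n^{-1})$. Since $\nabla g(\hat{\boldsymbol\tau})\to_{Pr}\nabla g(\boldsymbol\tau)$, replacing $l$ by $\hat l$ changes $\hat V$ by $o_p(n^{-1})$. The result for $l$ and Slutsky's theorem complete the proof. ∎
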